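# Associative Memory with Finitely Many States: The Capacity of a Random Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

An *associative memory* of the sparse recovery type keeps its messages in the column span of a random $n\times r$ matrix, and its capacity is usually quoted as $\exp(\Omega(r))$. We ask how many messages remain when each neuron has only $q$ states. The states may be any real numbers, chosen after the matrix is seen. We assume i.i.d. entries with a fixed non-constant law, $n^{\varepsilon}\le r\le(1-\varepsilon)n$ and $q\le n^{1-\varepsilon}$.

We prove that, with high probability, at most $\exp(O(q^2+q\log n))$ messages remain, and that capacity $\exp(\Omega(r))$ requires $q=\Omega(\sqrt{r\log(en/r)})$. For centered sub-gaussian lattice laws and $q\gg\log n$, we find the logarithm of the capacity up to a factor $1+o(1)$, except when $r$ and $q^2$ are both of order $n$. Equally spaced states are optimal to this accuracy. For example, with random signs, $r$ proportional to $n$ and $\log n\ll q\ll\sqrt n$, the capacity is $\exp((\frac12+o(1))q^2)$.

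## 1 Introduction

The capacity of a neural associative memory is the number of messages that it can hold as steady states and restore from noisy queries. A Hopfield network with $n$ binary neurons and Hebbian weights holds on the order of $n/\log n$ random messages [13]. Much larger capacities become possible for structured datasets. Kumar et al. [8] and Karbasi et al. [6] give each neuron several states and take the messages from a linear subspace, so that the network only has to learn linear constraints.

Mazumdar and Rawat [10] connected this model to sparse recovery. Their first ensemble is the span $\mathcal M$ of the columns of an $n\times r$ sub-gaussian matrix $\mathbf A$. For $r$ of order $n^{3/4}$, they obtain a memory with $\exp(\Omega(r))$ messages that corrects order $n^{1/4}$ adversarial errors. Their theorems concern real vectors. They add that exponentially many of the messages can be taken over a finite alphabet, whose size they leave open. This size is the number of states that a neuron must distinguish. We therefore study

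$$
N(q)=\max_{\Sigma\subset\mathbb R,\ |\Sigma|=q}|\mathcal M\cap\Sigma^n|.
$$

Linear algebra gives $N(q)\le q^r$, which leaves room for exponential capacity with constant $q$. When the random object is a sparse *constraint* matrix, binary memories of exponential size are indeed reported in [11].

For a random *generator* matrix, earlier work treats the alphabet $\{\pm1\}$. Answering a question that arose in the memory model of Kanter and Sompolinsky [5], Odlyzko [15] showed that the span of $r\le n-10n/\log n$ random sign vectors typically contains no sign vectors other than the generators and their negatives. Kahn, Komlós and Szemerédi [4] extended this to $r\le n-C$. The recent preprints of Irmatov [3] and Xie [20] treat all $r\le n-1$. We stay with $r\le(1-\varepsilon)n$, and allow the alphabet to be arbitrary, to depend on $\mathbf A$, and to grow with $n$. We know of no earlier determination of the capacity for growing alphabets, even for equally spaced ones.

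### 1.1 Our techniques and results

The entries of $\mathbf A$ are independent copies of a non-constant real random variable $\xi$ whose law does not depend on $n$. Throughout, $\varepsilon\in(0,1/2)$ is fixed, $n\to\infty$, and

$$
n^\varepsilon\le r\le(1-\varepsilon)n,\qquad 2\le q\le n^{1-\varepsilon}. \tag{1}
$$

Logarithms are natural. Put

$$
L=\log\frac{en}{\min\{r,q^2\}},
$$

and let $H(v)$ be the supremum of the entropy of an integer-valued random variable with second moment at most $v$.

**Theorem 1** (Upper bound for every entry distribution)**.** *Under (1), with high probability,*

$$
\log N(q)\le C\,r\,H\Big(\frac{q+q^2/L}{r}\Big),
$$

*where $C$ depends only on $\xi$ and $\varepsilon$. In particular, $\log N(q)=O(q^2+q\log n)$, and $N(q)=e^{o(r)}$ whenever $q=o(\sqrt{r\log(en/r)})$. If $\xi$ is not purely atomic, then $N(q)=1$ with high probability.*

We call $\xi$ a *lattice* variable if it takes values in a set $\alpha+\Delta\mathbb Z$. The largest such $\Delta$ is its *span*.

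**Theorem 2** (Sharp capacity for lattice distributions)**.** *Let $\xi$ be a mean-zero sub-gaussian lattice variable with span $\Delta$, and put $\sigma^2=\operatorname{Var}(\xi)/\Delta^2$. Assume (1), $q/\log n\to\infty$ and $\max\{L,q^2/r\}\to\infty$. Then, with high probability,*

$$
\log N(q)=(1+o(1))\;r\,H\Big(\frac{q^2}{8\sigma^2rL}\Big).
$$

*The same asymptotic value is attained by an arithmetic progression $\Sigma$.*

**Theorem 3** (Constant number of states)**.** *Fix $q$ and assume (1). With high probability, every vector of $\mathcal M$ with at most $q$ distinct entries is a combination of at most $q-1$ columns of $\mathbf A$. If $\xi$ is uniform on $\{\pm1\}$, then with high probability*

$$
N(q)=\big|\{\mathbf z\in\mathbb Z^r:\|\mathbf z\|_1\in\{q-1,q-3,\dots\}\}\big|=(1+o(1))\frac{(2r)^{q-1}}{(q-1)!}.
$$

Thus the $\exp(\Omega(n^{3/4}))$ messages of [10, Theorem 1] need $\Omega(n^{3/8}\sqrt{\log n})$ states per neuron for every fixed i.i.d. law. For the laws of Theorem 2, this order is also sufficient.

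The proofs have three parts.

1) In Sec. 3, we study coefficient vectors $\mathbf x$ for which $\sum_jx_j\xi_j$ falls in a set of $q$ points with probability close to one. The inverse Littlewood–Offord theorems of Tao and Vu [18] and Nguyen and Vu [14] describe such vectors only up to constant factors, and do not use how close the probability is to one. We prove an inverse theorem that uses this information and has the sharp constant.

2) In Sec. 4, we show that every message with few distinct entries has such a coefficient vector. A sample compression argument, in the style of Littlestone and Warmuth [21], handles all alphabets at once.

3) In Sec. 5, we construct the matching set of messages. The encoder corrects large coordinates in stages of decreasing length. We take the idea of such stages from the perceptron algorithm of Kim and Roche [7].

Sec. 6 gives examples and states the limits of the results.

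## 2 Definitions and mathematical preliminaries

**Notation:** Vectors and matrices are in boldface. The rows of $\mathbf A$ are $\mathbf a_1,\dots,\mathbf a_n$, and $\mathbf a$ is an independent copy of a row. The restriction of $\mathbf x$ to a set $I$ of coordinates is $\mathbf x_I$. We call $\mathbf x\in\mathbb R^r$ *$q$-level* if $\mathbf{Ax}$ has at most $q$ distinct entries. Positive constants $c,C$ depend only on $\xi$ and $\varepsilon$, and may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one. We write $\log^+t=\max\{0,\log t\}$ and fix $\theta=\varepsilon^2/14$.

**Definition 1** (Concentration)**.** For a deterministic vector $\mathbf x$, let

$$
\rho(\mathbf x)=\sup_{y}\mathbb P(\langle\mathbf a,\mathbf x\rangle=y),\qquad Q(\mathbf x)=\sup_{|\Sigma|=q}\mathbb P(\langle\mathbf a,\mathbf x\rangle\in\Sigma).
$$

Clearly $Q\le q\rho$. Conditioning on the coordinates outside $I$ gives

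$$
\rho(\mathbf x_I)\ge\rho(\mathbf x),\qquad Q(\mathbf x_I)\ge Q(\mathbf x). \tag{2}
$$

**Definition 2** (Cover)**.** An *$(M,D)$-cover* of a set is a family of at most $M$ linear subspaces, each of dimension at most $D$, whose union contains the set.

A vector in a $D$-dimensional subspace of $\mathbb R^n$ is determined by $D$ suitable coordinates, as observed in [15]. This gives the following bound.

**Proposition 1.** *If $\mathcal X\subset\mathbb R^r$ has an $(M,D)$-cover, then $|\mathbf A\mathcal X\cap\Sigma^n|\le Mq^D$ for every $\Sigma$ of size $q$.*

Suppose that $\xi$ is purely atomic. Choose two atoms $\alpha_1\ne\alpha_2$, each of mass at least $p/2>0$. We can generate $\xi$ by choosing, with probability $p$, to sample uniformly from these two atoms. Condition on the set $S$ of coordinates that use this option, and on the values of the other coordinates. This gives

$$
\rho(\mathbf x)\le\mathbb E_S\,\rho_\pm(\mathbf x_S), \tag{3}
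$$

where $\rho_\pm$ is $\rho$ for uniform signs. Erdős's inequality [2] says that $\rho_\pm\le C/\sqrt s$ for vectors with $s\geq 1$ nonzero entries. By (3) and Chernoff's bound, such vectors also satisfy

$$
\rho(\mathbf x)\le C_0/\sqrt s. \tag{4}
$$

We use two further results from the literature. A *proper symmetric progression* of rank $d$ is a set $\{\sum_{k\le d}z_kg_k:z_k\in\mathbb Z,\ |z_k|\le N_k\}$ with exactly $\prod_k(2N_k+1)$ elements.

**Proposition 2** ([14, Theorem 2.1])**.** *Fix $B>0$ and let $b$ be large. If $\mathbf x\in\mathbb R^b$ and $\rho_\pm(\mathbf x)\ge b^{-B}$, then at least half of the entries of $\mathbf x$ lie in a proper symmetric progression of rank $d=O_B(1)$ and size $O_B(\rho_\pm(\mathbf x)^{-1}b^{-d/2})$.*

**Proposition 3** ([16])**.** *Let $Y$ be a fixed mean-zero lattice variable with span $1$ and a finite moment generating function near zero. Let $X$ be the sum of $m$ independent copies of $Y$, and let $V=\operatorname{Var}X$. For $y=o(m)$ in the coset of $\mathbb Z$ that carries $X$, we have uniformly*

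$$
\mathbb P(X=y)=\frac{1+o(1)}{\sqrt{2\pi V}}\exp\Big(-\frac{y^2}{2V}+O\Big(\frac{|y|^3}{m^2}\Big)\Big).
$$

Finally, define

$$
F(u)=rH(u/r),\qquad G(u)=\log\sum_{0\le s\le\min\{r,u\}}\binom rs\Big(\frac us\Big)^{s/2},
$$

where the term with $s=0$ equals one. The following routine estimates are proved in Appendix A.

**Proposition 4.**

*(a) $F$ is increasing and concave, with $F(0)=0$. Hence $F(tu)\le tF(u)$ for $t\ge1$.*

*(b) $F(u)=\Theta(u\log(er/u))$ for $u\le r$, and $F(u)=\Theta(r\log(eu/r))$ for $u\ge r$. Moreover, $F(u)\sim u\log(r/u)$ if $u/r\to0$, and $F(u)\sim\frac r2\log(u/r)$ if $u/r\to\infty$.*

*(c) At most $e^{F(u)}$ vectors $\mathbf z\in\mathbb Z^r$ satisfy $\|\mathbf z\|_2^2\le u$.*

*(d) For $u\ge1$, we have $G(u)\le CF(u)$ and $G(u)\le\frac r2\log^+(u/r)+2r$.*

## 3 Properties of concentrated sums

This section does not involve the matrix $\mathbf A$, and $\xi$ is purely atomic throughout. Its main result says that a sum which is nearly confined to $q$ points comes essentially from a short integer vector.

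**Theorem 4.** *Let $\xi$ and $\sigma$ be as in Theorem 2. For every $\delta\in(0,1)$ there is $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $q\ge\ell_0\ell$ and $u=q^2/(8\sigma^2\ell)$. Every $\mathbf x$ with $Q(\mathbf x)\ge1-e^{-\ell}$ can be written as*

$$
\mathbf x=\lambda\mathbf z+\mathbf y,\qquad \lambda\in\mathbb R,\quad \mathbf z\in\mathbb Z^r,\quad\|\mathbf z\|_2^2\le(1+\delta)u,\quad|\operatorname{supp}\mathbf y|\le\delta u,
$$

*where $\mathbf z$ and $\mathbf y$ have disjoint supports.*

Before proving it, we establish two covering bounds that lose constant factors but hold for every purely atomic law.

### 3.1 Sums with a large atom

**Lemma 1.** *Let $R\ge1$ and $b\ge\max\{C,R^\theta\}$. Suppose that $\mathbf x\in\mathbb R^b$ has no zero entries and $\rho(\mathbf x)\ge1/R$. Then at least $pb/4$ of its entries lie in a proper symmetric progression of rank at most $C$ and size at most $CR/\sqrt b$.*

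*Proof.* In (3), we have $\mathbb P(|S|<pb/2)\le e^{-pb/8}\le1/(2R)$. Hence some $S$ satisfies $|S|\ge pb/2$ and $\rho_\pm(\mathbf x_S)\ge1/(2R)\ge|S|^{-2/\theta}$. Apply Prop. 2 to $\mathbf x_S$. The rank is at least one because the entries are nonzero. $\square$

Iterating this lemma gives a version of the counting theorem of [14] in terms of subspaces.

**Lemma 2.** *Let $R\ge1$. The vectors $\mathbf x\in\mathbb R^b$ with no zero entries and $\rho(\mathbf x)\ge1/R$ have a $((CR/\sqrt b)^b,\,CR^\theta)$-cover. Consequently, $\{\mathbf x\in\mathbb R^r:\rho(\mathbf x)\ge1/R\}$ has an $(e^{G(CR^2)},\,CR^\theta)$-cover.*

*Proof.* By (4), we may assume $b\le C_0^2R^2$. Start with $b_0=b$ coordinates. While $b_j\ge\max\{C,R^\theta\}$ coordinates remain, use (2) and Lemma 1 to remove $t_j=\lceil pb_j/4\rceil$ of them that lie in one progression.

At each step, record the removed set and the rank and side lengths of the progression. There are at most $2^{b_j}(CR)^C\le C^{b_j}$ choices, since $R\le b_j^{1/\theta}$. Also record the integer coordinates of the removed entries in the progression. This gives at most $(CR/\sqrt{b_j})^{t_j}$ further choices.

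Given the full record, $\mathbf x$ depends linearly on the generators of the progressions and on the entries never removed. There are $O(\log(2R))$ steps, so $\mathbf x$ lies in a subspace of dimension at most $CR^\theta$ determined by the record. We have $\sum_jb_j\le4b/p$ and

$$
\sum_jt_j\log(b/b_j)\le\sum_{i=1}^b\log(b/i)\le b.
$$

The number of records is therefore at most $(CR/\sqrt b)^b$. The last claim follows by summing over supports. $\square$

### 3.2 Sums that rarely leave a small set

The next lemma lets us use the small failure probability. Its proof follows the antichain method of Erdős [2], as extended to general random variables by Leader and Radcliffe [9].

**Lemma 3.** *Let $I_1,\dots,I_K$ be disjoint sets of coordinates. If $Q(\mathbf x)>1-3^{-K}$, then*

$$
\sum_{k=1}^K\lceil1/\rho(\mathbf x_{I_k})\rceil\le3q+2K.
$$

*Proof.* By (2), we may discard all other coordinates. Let $X_k$ be the random sum over $I_k$, and let $l_k=\lfloor1/\rho(\mathbf x_{I_k})\rfloor$.

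The law of $X_k$ is a mixture of uniform laws on $l_k$-element sets. To see this, evaluate its quantile function at $U+j/l_k$ for $0\le j<l_k$, with $U$ uniform on $(0,1/l_k)$. These values are almost surely distinct. It suffices to bound $\mathbb P(\sum_kX_k\in\Sigma)$ for such uniform laws.

Sort each of the sets. Then $\sum_kX_k$ is a strictly increasing function of a uniform point of $\prod_k\{0,\dots,l_k-1\}$. Call the coordinate sum of a point its height, and put $T=\sum_k(l_k-1)$. By [1], the product can be partitioned into chains whose heights are consecutive and symmetric about $T/2$.

Each chain contains at most $q$ points that map into $\Sigma$. Hence $\mathbb P(\sum_kX_k\in\Sigma)$ is at most the probability that the height is within $q/2$ of $T/2$.

With probability at least $3^{-K}$, every coordinate $k$ is at least $\frac23(l_k-1)$. If $T>3q$, the height then exceeds $T/2+q/2$, so $Q(\mathbf x)\le1-3^{-K}$. Therefore $T\le3q$, which proves the claim. $\square$

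**Proposition 5.** *Let $2\le\ell\le q$. Every $\mathbf x\in\mathbb R^r$ with $Q(\mathbf x)\ge1-e^{-\ell}$ has at most $C_1q^2/\ell$ nonzero entries. Those with exactly $s$ nonzero entries have an $(M_s,\,C\ell q^\theta)$-cover, where*

$$
M_s=(4q)^\ell\binom rs\Big(\frac{C_1q^2}{\ell s}\Big)^{s/2}.
$$

*Proof.* Put $K=\lfloor\ell/2\rfloor$, so that $K\ge\ell/4$ and $e^{-\ell}<3^{-K}$. If $s\le K$, coordinate subspaces suffice.

Otherwise, fix the support and split it into $K$ consecutive blocks $I_k$ of sizes $b_k\in[s/(2K),2s/K]$. Put $R_k=\lceil1/\rho(\mathbf x_{I_k})\rceil$. Lemma 3 gives $\sum_kR_k\le4q$, and (4) gives $R_k\ge\sqrt{b_k}/C_0$. Together they yield $s\le C_1q^2/\ell$.

There are at most $(4q)^K$ choices of the $R_k$. For each choice, take direct sums of the covers from Lemma 2. By the weighted arithmetic–geometric mean inequality, their number is at most

$$
\prod_k\Big(\frac{CR_k}{\sqrt{b_k}}\Big)^{b_k}\le\Big(\frac Cs\sum_k\sqrt{b_k}\,R_k\Big)^s\le\Big(\frac{Cq}{\sqrt{sK}}\Big)^s.\qquad\square
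$$

### 3.3 The sharp constant

*Proof of Theorem 4.* Rescale $\xi$ to have span $1$. Asymptotic notation in this proof refers to $\ell\to\infty$ and $q/\ell\to\infty$, with $\delta$ fixed. Put $K=\lfloor\ell/2\rfloor$ and $w=u/K$. Then $w\to\infty$ and $q/K\le C\sqrt w$. By Lemma 3, among any $K$ disjoint sets of coordinates there is a set $I$ with

$$
\rho(\mathbf x_I)\ge c/\sqrt w. \tag{5}
$$

By Prop. 5, $\mathbf x$ has at most $Cu$ nonzero entries. Call a nonzero value *frequent* if it occurs at least $\eta u$ times in $\mathbf x$, where $\eta=\eta(\delta)$ is chosen below. Obtain $\mathbf y$ from $\mathbf x$ by replacing the frequent values by zero.

**Step 1: $\mathbf y$ has small support.** Suppose that it has more than $\delta u$ nonzero entries. Sort them by value and deal them cyclically into $K$ sets. Each set has at least $\delta w/2$ entries and contains no value more than $2\eta w$ times.

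Apply Lemma 1 to a set satisfying (5), with $R=C\sqrt w$. At least $p\delta w/8$ of its entries take at most $C/\sqrt\delta$ distinct values. Thus $p\delta/8\le2C\eta/\sqrt\delta$. We choose $\eta$ small enough to make this false.

If there are no frequent values, we take $\mathbf z=\mathbf 0$ and are done.

**Step 2: the frequent values are bounded integer multiples of one number.** Let $\omega\ne\omega'$ be frequent, and put $t=\lfloor\eta w\rfloor$. Form $K$ disjoint sets, each containing $t$ copies of both values. By (5), the variable $\omega S+\omega'S'$ has an atom of mass at least $c/\sqrt w$, where $S,S'$ are independent sums of $t$ copies of $\xi$.

If $\omega/\omega'$ were irrational, this variable would determine $(S,S')$. By (4), its atoms would have mass at most $C_0^2/t$, which is too small.

Write $\omega/\omega'=k/k'$ in lowest terms, with $|k'|\ge|k|$ by symmetry. The value of $\omega S+\omega'S'$ determines $S$ modulo $k'$. Together with $S$, it determines $S'$.

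Under the conditioning used in (3), $S$ is a translate of $d=|\alpha_1-\alpha_2|$ times a binomial variable. A unimodal law on $\mathbb Z$ gives a residue class modulo $g$ mass at most $1/g$ plus twice its largest atom. Thus $S$ falls in any given class modulo $k'$ with probability at most $d/|k'|+C/\sqrt t$. It follows that

$$
\frac c{\sqrt w}\le\frac{C_0}{\sqrt t}\Big(\frac d{|k'|}+\frac C{\sqrt t}\Big),
$$

so $|k'|\le C/\sqrt\eta$.

There are at most $C/\eta$ frequent values. They are therefore $\lambda\zeta_1,\dots,\lambda\zeta_J$, where the $\zeta_j$ are integers with greatest common divisor one, and both $J$ and $\max_j|\zeta_j|$ are bounded in terms of $\delta$. This defines $\mathbf z$. We may assume $\lambda=1$.

**Step 3: $\mathbf z$ is short.** Suppose that $\|\mathbf z\|_2^2>(1+\delta)u$. Fix $\gamma>0$ with $(1-\gamma)(1+\delta)\ge(1+\gamma)^3$. Let $m_j$ be the multiplicity of $\zeta_j$, and put

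$$
m=\lfloor\gamma\eta u\rfloor,\qquad k_j=\lfloor m_j/m\rfloor,\qquad Y=\sum_{j=1}^J\zeta_j\sum_{i=1}^{k_j}\xi_{j,i},
$$

where the $\xi_{j,i}$ are independent copies of $\xi$. The $k_j$ are positive and bounded. Hence $Y$ has span $1$, and its law belongs to a finite list depending only on $\xi$ and $\delta$.

The sum $X$ of $m$ copies of $Y$ is the random sum of a restriction of $\mathbf x$. Since $k_jm\ge(1-\gamma)m_j$, its variance $V$ satisfies

$$
(1+\gamma)^3\sigma^2u\le V=O(u).
$$

The coset carrying $X$ has at least $(1+\gamma)q-1$ points $y$ with $|y|\le(1+\gamma)q/2$. Each satisfies $y=o(m)$ and $y^2/(2V)\le\ell/(1+\gamma)$. By Prop. 3, each has probability at least

$$
\Omega(u^{-1/2})\exp\big(-(1+o(1))\ell/(1+\gamma)\big).
$$

A set of size $q$ misses at least $\gamma q-1\ge\sqrt u$ of these points. It therefore misses mass at least $2e^{-\ell}$ for large $\ell$. By (2), this contradicts $Q(\mathbf x)\ge1-e^{-\ell}$. $\square$

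## 4 Counting the messages: upper bounds for all alphabets

A $q$-level vector depends on $\mathbf A$, so we cannot yet conclude that its value of $Q$ is close to one. The following lemma handles this dependence.

**Lemma 4.** *Fix a subspace $\mathcal V\subset\mathbb R^r$ of dimension at most $D$, where $q+D\le n$, and let $0<\beta<1$. The probability that $\mathcal V$ contains a $q$-level vector with $Q(\mathbf x)\le\beta$ is at most $n^{2(q+D)}\beta^{\,n-q-D}$.*

*Proof.* Given such an $\mathbf x$, choose one row index for each distinct entry of $\mathbf{Ax}$. Let $P$ be the set of these indices, and let $\pi(i)\in P$ represent the value in row $i$. The subspace

$$
\mathcal W=\{\mathbf w\in\mathcal V:\langle\mathbf a_i-\mathbf a_{\pi(i)},\mathbf w\rangle=0\text{ for all }i\}
$$

contains $\mathbf x$, and at most $D$ of its equations suffice to define it. Record $P$ and the corresponding pairs $(i,\pi(i))$. There are at most $n^{2(q+D)}$ records.

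The at most $q+D$ rows named in the record determine the set $E=\bigcup_{i\in P}(\mathbf a_i+\mathcal W^\perp)$, and all other rows lie in $E$. The functional $\langle\cdot,\mathbf x\rangle$ takes at most $q$ values on $E$, so $\mathbb P(\mathbf a\in E)\le\beta$.

Now fix a record and expose its rows. If they give $\mathbb P(\mathbf a\in E)\le\beta$, the remaining rows all fall in $E$ with probability at most $\beta^{n-q-D}$. Sum over the records. $\square$

### 4.1 From few distinct entries to concentration

**Proposition 6.** *Let $\xi$ be purely atomic and assume (1). The following hold w.h.p.*

*(a) $\log N(q)\le\frac r2\log^+(q^2/r)+Cr$.*

*(b) If $q^2\le re^{\sqrt L}$, then every $q$-level vector satisfies $1-Q(\mathbf x)\le C_2Le^{-L}$.*

*Proof.* For large $n$, we have $n-q-r\ge\varepsilon n/2$. Lemma 4 with $\mathcal V=\mathbb R^r$ shows that w.h.p. every $q$-level vector has $Q(\mathbf x)>n^{-5/\varepsilon}$.

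For $1\le2^j\le n^{5/\varepsilon}$, let $\mathcal X_j=\{\mathbf x:2^{-j-1}<Q(\mathbf x)\le2^{-j}\}$. Apply Lemma 2 with $R=2^{j+1}q\le n^{7/\varepsilon}$. By Prop. 4(d), $\mathcal X_j$ has an $(e^\Gamma2^{jr},D)$-cover, where

$$
\Gamma=\tfrac r2\log^+(q^2/r)+Cr,\qquad D\le Cn^{\varepsilon/2}.
$$

Call a member of this cover *occupied* if it contains a $q$-level vector from $\mathcal X_j$. Since $(q+D)\log n=o(n)$, Lemma 4 bounds the expected number of occupied members by

$$
e^\Gamma2^{-j\varepsilon n/2} \tag{6}
$$

for $j\ge1$. This bound is trivial for $j=0$. By Markov's inequality, w.h.p. at most $e^{\Gamma+r}$ subspaces are occupied in total. Since $D\log q=o(r)$, Prop. 1 gives (a).

Under the hypothesis of (b), we have $\Gamma\le Cn$. Indeed, if $q^2>r$, then $r\log(q^2/r)\le rL=r\log(en/r)\le n$. By (6), there is a constant $j_0$ such that w.h.p. no subspace with $j\ge j_0$ is occupied.

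All $q$-level vectors then lie in the deterministic set $\{\mathbf x:\rho(\mathbf x)\ge2^{-j_0}/q\}$. By Lemma 2, this set has an $(e^{CF(q^2)},Cq)$-cover. Apply Lemma 4 to its members with $\beta=1-\tau$, where

$$
\tau=C'\,\frac{F(q^2)+q\log n}{n}
$$

and $C'$ is a large constant. A union bound shows that w.h.p. every $q$-level vector has $1-Q(\mathbf x)\le\tau$. If $\tau\ge1$, this conclusion is trivial.

It remains to show $F(q^2)+q\log n\le CL\min\{r,q^2\}$. The bound on $F(q^2)$ follows from Prop. 4(b). If $q^2>r$, then $q\log n\le r^{1/2+o(1)}\le r$. If $q^2\le r$, then either $q\ge\log n$ or $L\ge\frac12\log n$, and in both cases $q\log n\le2Lq^2$. $\square$

Under the hypothesis of (b), we have $q\le r^{1/2+o(1)}$, so Prop. 4(b) also gives

$$
F(q)\ge cq\log n. \tag{7}
$$

### 4.2 Proofs of the upper bounds

*Proof of Theorem 1.* Suppose first that $\xi$ has non-atomic mass $c>0$. A vector with $s$ nonzero entries then has $Q(\mathbf x)\le(1-c)^s$. By Lemma 4 for coordinate subspaces, a nonzero $q$-level vector exists with probability at most

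$$
\sum_{s=1}^rn^{s}\,n^{2(q+s)}(1-c)^{s\varepsilon n/2}=o(1).
$$

Hence $N(q)=1$ w.h.p.

Now let $\xi$ be purely atomic. Choose $L_0\ge4$ so that $C_2Le^{-L}\le e^{-L/2}$ for all $L\ge L_0$. If $L\le L_0$ or $q^2>re^{\sqrt L}$, then Prop. 4 gives

$$
F(q^2/L)\ge cr\big(1+\log^+(q^2/r)\big),
$$

and Prop. 6(a) suffices.

Otherwise, Prop. 6(b) lets us apply Prop. 5 with $\ell=\min\{q,L/2\}$. By Prop. 1,

$$
\log N(q)\le G(C_1q^2/\ell)+C\ell q^\theta\log q. \tag{8}
$$

The first term is at most $CF(q+q^2/L)$. The second is at most $Cq\log n\le CF(q)$, by (7). This proves the main bound.

For its consequences, use $F(u)\le Cu\log(e+r/u)$ and $r/q^2\le e^L$. These give $F(q)\le Cq\log n$ and $F(q^2/L)\le Cq^2$. Also, $q=o(\sqrt{r\log(en/r)})$ implies $q+q^2/L=o(r)$, because $L\ge\log(en/r)$. $\square$

*Proof of the upper bound in Theorem 2.* Put $u=q^2/(8\sigma^2L)$. It suffices to argue along subsequences on which $u/r$ tends to some $v\in[0,\infty]$ and only one of the following cases occurs.

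If $q^2>re^{\sqrt L}$, then $q^2/r\to\infty$ and $\log L=o(\log(q^2/r))$. The bound follows from Props. 6(a) and 4(b).

Suppose that $q^2\le re^{\sqrt L}$. Then $L\to\infty$. By Prop. 6(b), all $q$-level vectors have $Q(\mathbf x)\ge1-e^{-\ell}$, where $\ell=L-\log(C_2L)\sim L$. Since $u\ge q$ for large $n$, (7) gives

$$
\ell q^\theta\log q=o(F(u)).
$$

If $v=\infty$, then (8), with this $\ell$, and Prop. 4(d) give $\log N(q)\le(1+o(1))F(u)$.

If $v<\infty$, fix a small $\delta>0$ and put $u'=q^2/(8\sigma^2\ell)\sim u$. Write each $q$-level vector as $\lambda\mathbf z+\mathbf y$ by Theorem 4. By (2), Prop. 5 applies to $\mathbf y$. Adding the line $\mathbb R\mathbf z$ to the subspaces that cover $\mathbf y$, we obtain

$$
\log N(q)\le F((1+\delta)u')+\log\sum_{s\le\delta u'}\binom rs\Big(\frac{Cu'}s\Big)^{s/2}+o(F(u)).
$$

The first term is at most $(1+\delta+o(1))F(u)$. The second is at most

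$$
\delta u'\log\frac{er}{\delta u'}+\frac{\delta u'}2\log\frac C\delta=O_v\big(\delta\log(1/\delta)\big)F(u).
$$

Let $\delta\to0$. $\square$

*Proof of Theorem 3.* By the proof of Theorem 1, we may assume that $\xi$ is purely atomic. Prop. 6(b) gives $Q(\mathbf x)=1-o(1)$ uniformly over $q$-level vectors.

A sum with exactly $q$ nonzero coefficients takes at least $q+1$ values of probability at least $(p/2)^q$ each. By (2), a $q$-level vector therefore has at most $q-1$ nonzero entries.

Now let $\xi$ be a uniform sign. A union bound shows that w.h.p. every set of $q-1$ columns displays all sign patterns. For the vectors in question, $\mathbf{Ax}\in\Sigma^n$ then holds exactly when every signed sum of the entries of $\mathbf x$ lies in $\Sigma$.

If $\Sigma$ admits no coefficient vector with $q-1$ nonzero entries, it admits at most $(qr)^{q-2}$ messages. Suppose that it admits one. Two entries of different nonzero magnitudes give four signed sums, and each further nonzero entry adds at least one more. So all $q-1$ magnitudes are equal, and after rescaling,

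$$
\Sigma=\{-(q-1),-(q-3),\dots,q-1\}.
$$

All signed sums of $\mathbf x$ lie in this set exactly when $\mathbf x$ is integral and $\|\mathbf x\|_1\in\{q-1,q-3,\dots\}$. There are $(1+o(1))(2r)^{q-1}/(q-1)!$ such vectors, which exceeds $(qr)^{q-2}$. They give distinct messages by (9) below. $\square$

In a fixed subspace of dimension $j$, some $j$ coordinates determine the others. Exposing the columns of $\mathbf A$ one at a time therefore gives

$$
\mathbb P(\operatorname{rank}\mathbf A<r)\le r\Big(\max_y\mathbb P(\xi=y)\Big)^{n-r}=o(1). \tag{9}
$$

## 5 Encoding via iterative correction

We now prove the lower bound in Theorem 2. Rescale $\xi$ so that it takes values in $\alpha+\mathbb Z$, with span $1$ and variance $\sigma^2$.

A union bound over the rows would give the theorem with $\log n$ in place of $L$. To reach $L$, we allow some coordinates to be too large at first, and correct them using a small reserve of columns. The cost of the correction has the scale of Spencer's discrepancy bound [17].

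---

**Algorithm 1** Correct the large coordinates

---

**Input:** $\mathbf h\in\mathbb R^n$, a threshold $T\geq0$, a scale $\kappa\ge1$, and $2m$ unused columns
**Output:** The corrected vector $\mathbf h$

**For** $j=0,1,\dots$, as long as $m_j=\lfloor m/2^j\rfloor\ge\log n$:

1. Let $\mathbf e$ be $\mathbf h$ minus its nearest point in $[-T,T]^n$.
2. For each of $m_j$ unused columns $\mathbf c$, round $-\langle\mathbf c,\mathbf e\rangle/(\sigma^2m_j)$ to an adjacent integer $z_{\mathbf c}$, randomly, independently and without bias.
3. Set $\mathbf h\leftarrow\mathbf h+\sum_{\mathbf c}z_{\mathbf c}\mathbf c$ and $T\leftarrow T+\Delta_j$, where $\Delta_j=C_3\kappa\sqrt{m_j\log(en/m_j)}$.

---

**Proposition 7.** *Let $C_3$ be a large constant and $\log n\le m\le n$. Suppose that the input $\mathbf h$ is independent of the unused columns and is within Euclidean distance $\kappa m$ of $[-T,T]^n$. With probability at least $1-Cm/n$, all $|z_{\mathbf c}|\le\kappa n$ and the output has sup norm at most*

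$$
T+C\kappa\sqrt{m\log(en/m)},
$$

*where $T$ is the initial threshold.*

*Proof.* We maintain $\|\mathbf e\|_2\le\kappa m_j$ at stage $j$. Condition on the past and assume this bound. Each $z_{\mathbf c}$ has sub-gaussian norm at most $C\kappa$, and $\mathbb E[z_{\mathbf c}\mathbf c]=-\mathbf e/m_j$.

The updated vector is $(\mathbf h-\mathbf e)+\mathbf g$, where $\mathbf g=\sum_{\mathbf c}(z_{\mathbf c}\mathbf c+\mathbf e/m_j)$. Each $g_i$ is a sum of $m_j$ independent centered variables of sub-exponential norm at most $C\kappa$. Hence $\mathbb Eg_i^4\le C\kappa^4m_j^2$. Since $m_j\ge\log n$, Bernstein's inequality [19, Theorem 2.8.1] gives

$$
\mathbb P(|g_i|>\Delta_j)\le2\exp\Big(-c\min\Big\{\frac{\Delta_j^2}{\kappa^2m_j},\frac{\Delta_j}\kappa\Big\}\Big)\le\Big(\frac{m_j}n\Big)^4.
$$

By Cauchy–Schwarz, the next excess vector $\mathbf e'$ satisfies

$$
\mathbb E\|\mathbf e'\|_2^2\le\sum_i\mathbb E(|g_i|-\Delta_j)_+^2\le C\kappa^2m_j^3/n.
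$$

Markov's inequality shows that $\|\mathbf e'\|_2\le\kappa m_{j+1}$ fails with probability at most $Cm_j/n$. These probabilities sum to at most $Cm/n$. The coefficient bound fails with probability at most $Cme^{-cn^2}$.

At termination, the remaining excess is at most $\kappa\log n$. Both this quantity and $\sum_j\Delta_j$ are at most $C\kappa\sqrt{m\log(en/m)}$. $\square$

*Proof of the lower bound in Theorem 2.* Again put $u=q^2/(8\sigma^2L)$, and assume that $u/r\to v\in[0,\infty]$. The hypotheses give $u/\log n\to\infty$. They also give $L\to\infty$ if $v<\infty$.

Fix a small $\delta>0$, then a much smaller $\gamma>0$, and set

$$
T=(1-\delta)q/2,\qquad\kappa=\max\{1,\sqrt{u/r}\},\qquad m=\lfloor\gamma\min\{u,r\}\rfloor.
$$

Then $m\geq\log n$, $\kappa^2m\le\gamma u$ and $\log(en/m)\le CL\log(1/\gamma)$. The increase of the threshold in Prop. 7 is thus at most $Cq\sqrt{\gamma\log(1/\gamma)}$, which we may assume is less than $\delta q/2$.

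Reserve $2m$ columns, and let $\mathbf A_0$ consist of the other $r'=r-2m$. Choose a set $\mathcal Z\subset\mathbb Z^{r'}$ as follows.

- If $v=0$, take all zero-one vectors with $\lfloor(1-3\delta)u\rfloor$ ones.
- If $0<v<\infty$, fix a finitely supported law on $\mathbb Z$ with second moment at most $(1-4\delta)v$ and entropy at least $(1-5\delta)H(v)$. It exists by concavity and truncation. Take all vectors with this empirical distribution, up to rounding.
- If $v=\infty$, take all integer vectors with $\|\mathbf z\|_\infty\le\kappa/\log\kappa$.

By Prop. 4(b) and Stirling's formula, in all three cases

$$
\log|\mathcal Z|\ge(1-5\delta-2\gamma-o(1))F(u). \tag{10}
$$

We claim that, uniformly in $\mathbf z\in\mathcal Z$,

$$
\mathbb E\operatorname{dist}^2\big(\mathbf A_0\mathbf z,[-T,T]^n\big)=o(u\min\{u,r\})=o(\kappa^2m^2). \tag{11}
$$

Let $X$ be one coordinate of $\mathbf A_0\mathbf z$. If $v<\infty$, the entries of $\mathbf z$ are bounded and $\|\mathbf z\|_2^2\le(1-3\delta)u$. The number $t=T/(\sigma^2(1-3\delta)u)$ tends to zero, so

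$$
\mathbb Ee^{\pm tX}\le\exp\big((1+o(1))\sigma^2t^2(1-3\delta)u/2\big).
$$

Use $(y-T)_+^2\le t^{-2}e^{t(y-T)}$ and $(1-\delta)^2/(1-3\delta)\ge1+\delta$. They give

$$
\mathbb E(|X|-T)_+^2\le Cu\,e^{-(1+\delta/2)L}.
$$

Since $ne^{-L}\le\min\{r,q^2\}\le CL\min\{u,r\}$ and $L\to\infty$, this proves (11).

If $v=\infty$, then $\|\mathbf z\|_2^2=o(u)$. The sub-gaussian tail bound gives $\mathbb E(|X|-T)_+^2=o(u)e^{-L}$. Now (11) follows from $ne^{-L}\le r$.

Run Algorithm 1 on $\mathbf A_0\mathbf z$ for every $\mathbf z\in\mathcal Z$, always with the same reserve. By (11) and Prop. 7, each run produces a message in $(-q/2,q/2)^n$, with the stated coefficient bound, with probability at least $1-C\gamma-o(1)$. By Markov's inequality, at least half of the runs succeed with probability at least $1-2C\gamma-o(1)$. By (9), their messages are distinct.

The coefficients of these messages are integers of size $O(n^2)$, so their sums take $O(n^3)$ values. Keep the messages with the most common sum $s$. All their entries belong to

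$$
(s\alpha+\mathbb Z)\cap(-q/2,q/2),
$$

an arithmetic progression with at most $q$ terms. This selection costs $O(\log n)=o(F(u))$ in (10). Since $\delta$ and $\gamma$ can be arbitrarily small, the proof is complete. $\square$

## 6 Examples and limitations

The experiments in [10] use Gaussian and random sign matrices, and find similar recall performance. Over finite alphabets the two ensembles differ. Under (1), the Gaussian ensemble has no nonzero message over any alphabet of size $q$. For random signs, $\sigma^2=1/4$, and Theorem 2 gives the following values.

| Dimension | Number of states | $\log N(q)$, up to a factor $1+o(1)$ |
|---|---|---|
| $r=n^{3/4}$ | $q=n^\beta$, with $0<\beta<3/8$ fixed | $\dfrac{3-8\beta}{8-16\beta}\,q^2$ |
| $r=n^{3/4}$ | $q=t\,n^{3/8}\sqrt{\log n}$, with $t>0$ fixed | $H(2t^2)\,n^{3/4}$ |
| $\varepsilon n\le r\le(1-\varepsilon)n$ | $\log n\ll q\ll\sqrt n$ | $q^2/2$ |
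| $\varepsilon n\le r\le(1-\varepsilon)n$ | $\sqrt n\ll q\le n^{1-\varepsilon}$ | $r\log(q/\sqrt n)$ |

The recall guarantee of [10] depends only on $\mathcal M$, so it applies unchanged to the messages constructed in Sec. 5.

**Remark 1.** We count vectors that lie exactly in $\mathcal M$, since these are the steady states of the memory. Rounded approximations to such vectors are not covered. Neither are entry laws that vary with $n$, nor the orthonormal basis ensemble of [10]. When $r$ and $q^2$ are both of order $n$, Theorem 1 gives $\log N(q)=O(n)$, but we do not determine the constant.

## A Proof of Prop. 4

(a) Mixing two laws averages their second moments and gives at least their average entropy. Hence $H$ is concave. Monotonicity and $H(0)=0$ are immediate.

(b) For every $t>0$, Gibbs' inequality gives

$$
H(v)\le tv+\log\sum_{j\in\mathbb Z}e^{-tj^2}.
$$

Take $t=\log(1/v)$ for small $v$, and $t=1/v$ for large $v$. Matching lower bounds come from the law with mass $v$ at $1$ and $1-v$ at $0$, and from the uniform law on the integers in $[-\sqrt v,\sqrt v]$. This proves the two asymptotic formulas. The order estimates follow because $H$ is positive, finite and increasing on $(0,\infty)$.

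(c) Let $\mathbf z$ be uniform on the set being counted. By subadditivity of entropy and concavity of $H$, its entropy is at most $\sum_jH(\mathbb Ez_j^2)\le rH(u/r)$. Finer estimates are in [12].

(d) We have $(u/s)^{s/2}\le e^u$ for all $s$. For $u\le r$, this gives

$$
G(u)\le u\log(er/u)+u\le2r.
$$

For $u\ge r$ and $s\le r$, we have $(u/s)^{s/2}\le(u/r)^{r/2}e^r$. Hence $G(u)\le\frac r2\log(u/r)+2r$. Comparison with (b) completes the proof. $\square$
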